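# A dichotomy for the Shannon–McMillan–Breiman theorem, and entropy estimation on countable alphabets

Claude

*Autonomous unpublished manuscript*

We determine which ergodic processes on a countable alphabet satisfy the Shannon–McMillan–Breiman theorem, with no assumption on the entropy of the time-zero partition. The information per symbol either converges almost surely to the Kolmogorov–Sinai entropy or is almost surely unbounded. It is bounded exactly when the process is a finitary factor, with sublinear coding radius, of a finite alphabet process. The same holds for random fields on $\mathbb Z^d$.

It follows that the theorem holds for all weak Bernoulli processes, and that the prefix estimator is consistent for those which satisfy a Doeblin condition. A modified prefix estimator has lower limit equal to the entropy for every ergodic process. On the other hand, for exponentially $\rho$-mixing Doeblin processes of finite entropy, the prefix estimator can converge to a wrong value, and no estimator is consistent on the whole class.

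*Key words and phrases:* entropy estimation, prefixes, Shannon–McMillan–Breiman theorem, countable alphabets.

## Introduction

Entropy estimators built from repeated words rest on the Shannon–McMillan–Breiman theorem. On a countable alphabet, that theorem is usually stated under the assumption that a single symbol has finite entropy. The assumption is restrictive, because a symbol can carry an infinite mean amount of information and share nearly all of it with its neighbours. We find the exact condition that should replace it, and work out the consequences for estimation.

Let $(X_n)_{n\in\mathbb Z}$ be a stationary ergodic process with values in $S=\{1,2,\dots\}$. Write $\mu$ for its law, $T$ for the shift, $x_i^j$ for the word $x_i\cdots x_j$, and $[w]$ for the cylinder of a word $w$ starting at time zero. The truncated process $X^{(m)}_n=\min(X_n,m)$ has entropy $h_m$. As $m\to\infty$, $h_m$ increases to the Kolmogorov–Sinai entropy $h\in[0,\infty]$ of $X$. Set
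$$I_n(x)=-\log\mu[x_0^{n-1}],$$
and define $I_n^{(m)}$ in the same way for the truncated process. Since $I_n\ge I_n^{(m)}$, the finite alphabet theorem gives
$$\liminf_{n\to\infty} I_n/n\ge h\quad\text{a.s.}\tag{1}$$
We say that the process has the *SMB property* if $I_n/n\to h$ almost surely. By (1), this is automatic when $h=\infty$.

The prefix length $L_i^n(x)$, introduced by Grassberger [6], is the least $k\ge1$ such that $x_i^{i+k-1}\ne x_j^{j+k-1}$ for all $j\neq i$ with $0\le j<n$. The *Doeblin condition* asks for $\alpha<1$ and $r\ge1$ such that
$$\mathbf P\{X_0=s\mid X_i,\ i\le-r\}\le\alpha\quad\text{a.s., for all }s.\tag{2}$$
Building on Shields [17] and on Kontoyiannis and Suhov [9], Quas [16] proved that (2) and $H(X_0)<\infty$ imply
$$\lim_{n\to\infty}\frac{n\log n}{\sum_{i=0}^{n-1}L_i^n(x)}=h\quad\text{a.s.}\tag{3}$$

The main result is the following.

**Theorem 1.** *For a stationary ergodic process on a countable alphabet, the following are equivalent.*

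*(a) $\limsup I_n/n<\infty$ on a set of positive measure.*

*(b) $h<\infty$ and $I_n/n\to h$ almost surely.*

*(c) There is a set $G\subset S^{\mathbb Z}$ of positive measure, with first return time $t$, such that the word $x_0^{t(x)-1}$ has finite entropy under $\mu(\cdot\mid G)$.*

*(d) $X$ is a finitary factor of an ergodic finite alphabet process $Y$ with sublinear coding radius. That is, $x_i$ is determined by $y_{i-\ell_i}^{i+\ell_i}$, where $\ell_i=o(|i|)$ almost surely.*

*If these conditions fail, then for every sequence $a_n>0$, almost surely either $\liminf I_n/a_n=0$ or $\limsup I_n/a_n=\infty$.*

Thus $\limsup I_n/n$ is always $h$ or $\infty$, and when it is infinite no other normalization restores the theorem. In applications, any linear bound on $I_n$ gives the exact limit.

To state the consequences, consider the two families $(X_i)_{i\le-k}$ and $(X_i)_{i\ge0}$. Let $\beta(k)\in[0,1]$ be the total variation distance between their joint law and the product of their laws. Let $\rho(k)$ be the maximal correlation between square integrable functions of them. The process is *weak Bernoulli* if $\beta(k)\to0$.

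**Theorem 2.** *Let $X$ be a stationary ergodic process on a countable alphabet.*

*(i) If $\beta(k)<1$ for some $k$, in particular if $X$ is weak Bernoulli, then $X$ has the SMB property.*

*(ii) If $X$ has the SMB property and satisfies (2), then (3) holds.*

*(iii) There are explicit functions $\hat h_n$ of $x_0^{2n-1}$, not depending on the process, such that $\liminf\hat h_n=h$ almost surely. If $X$ has the SMB property, then $\hat h_n\to h$ almost surely.*

The estimator in (iii) needs no Doeblin condition, and almost surely it does not converge to a wrong value. The next theorem marks the limits of these results. Let $\mathcal M$ be the class of stationary processes on $S$ which have $h<\infty$, satisfy (2), and have exponentially decaying $\rho(k)$.

**Theorem 3.** *(i) A process in $\mathcal M$ satisfies (3) if and only if $I_n/n\to h$ in probability.*

*(ii) For each $0<c<\infty$ there is a process in $\mathcal M$ for which, almost surely, the ratio in (3) converges to $h+c$ and $\liminf I_n/n=h+c$.*

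*(iii) Let $p$ be a probability vector on $S$ with $H(p)=\infty$. No sequence of functions of $x_0^{n-1}$ converges in probability to $h$ for all processes in $\mathcal M$ in which $X_0$ has law $p$.*

So Quas's hypothesis cannot be improved as a condition on the law of $X_0$, whatever estimator is used. It can be replaced by $\beta$-mixing with no rate, but not by $\rho$-mixing with an exponential rate.

The SMB property was proved for $H(X_0)<\infty$ by Chung [5]. Barron's theorem for densities [3] gives convergence of $I_n/n$ when $H(X_0\mid X_{-k}^{-1})<\infty$ for some $k$. Pitskel [15] showed that finiteness of $h$ is not enough. I know of no earlier necessary and sufficient condition. The closest analogues of Theorem 1 concern non-integrable functions. They are Tanny's zero–infinity law [18] for $\limsup f(T^nx)/n$ and Aaronson's theorem [1] on the impossibility of normalizing their ergodic sums. Other match length estimators are treated in [8].

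Section 1 proves Theorem 1 and Theorem 2(i), and Section 2 treats random fields. Section 3 deals with prefix estimators in all dimensions. Theorem 3 is proved in Section 4, and Section 5 lists some open problems.

## 1. Proof of Theorem 1

The proof uses two lemmas. The first is a standard counting argument. The second shows that, under a bound on the growth of $I_n$, the rare symbols contribute a negligible fraction of that bound.

**Lemma 1.** *Fix $m\ge1$. Let $\mathcal W_n\subset S^n$, and suppose that at most $N_n$ words of $\mathcal W_n$ have any given truncation at level $m$. Then almost surely, for all large $n$,*
$$x_0^{n-1}\in\mathcal W_n\ \Longrightarrow\ I_n(x)\le I_n^{(m)}(x)+\log N_n+2\log n.$$

*Proof.* A word of $\mathcal W_n$ violating the inequality occupies a fraction less than $1/(n^2N_n)$ of its truncated cylinder. These words therefore have total measure at most $n^{-2}$, and the Borel–Cantelli lemma applies. ∎

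For $m=1$ we have $I_n^{(1)}=0$. Hence (a) holds whenever there are sets $\mathcal W_n$ of at most $e^{Cn}$ words such that, with positive probability, $x_0^{n-1}\in\mathcal W_n$ for all large $n$.

Write $\eta(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)$. For $\delta\le\frac12$, a set of size $N$ has at most $e^{\eta(\delta)N}$ subsets of size at most $\delta N$.

**Lemma 2.** *Let $1\le b_1\le b_2\le\cdots$, and suppose that $\limsup I_n/(nb_n)<\infty$ on a set of positive measure. For every $\varepsilon>0$ there is an $m$ such that*
$$\limsup_{n\to\infty}\frac{I_n-I_n^{(m)}}{nb_n}\le\varepsilon\quad\text{a.s.}$$

*Proof.* Choose $C$ such that
$$G=\{x: I_l(x)\le Clb_l\text{ for all }l\ge1\}$$
has positive measure. Put
$$\mathcal D_l=\{w\in S^l:\mu[w]\ge e^{-Clb_l}\},\qquad\text{so that}\quad|\mathcal D_l|\le e^{Clb_l}.$$
Call a site $i$ *good* if $T^ix\in G$. Every word of length $l$ starting at a good site belongs to $\mathcal D_l$.

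By ergodicity, the good sites almost surely divide $\mathbb Z$ into finite gaps $[i,i')$. Let $E_K$ be the event that the gap containing $0$ is longer than $K$. Given $0<\delta<\frac12$, choose $K$ with $\mu(E_K)<\delta$. Then choose $m$ larger than every symbol occurring in $\mathcal D_1,\dots,\mathcal D_K$.

Cut $x_0^{n-1}$ just before each good site. For large $n$, the part before the first good site is a fixed word, possibly empty. It is therefore eventually among the first $n$ words in a fixed enumeration of all finite words. Each remaining piece, including the last, lies in some $\mathcal D_l$. Those of length at most $K$ contain only symbols below $m$. Those of length greater than $K$ consist of sites $i$ with $T^ix\in E_K$. By Birkhoff's theorem, their total length is at most $\delta n$ for large $n$.

Accordingly, let $\mathcal W_n$ consist of the words of length $n$ whose symbols $\ge m$ can all be covered by

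- an initial segment which is among the first $n$ words of the enumeration, and
- disjoint subwords from $\bigcup_l\mathcal D_l$, of total length at most $\delta n$.

We have shown that almost surely $x_0^{n-1}\in\mathcal W_n$ for all large $n$. Given its truncation, a word of $\mathcal W_n$ is determined by the initial segment, the sets of left and right endpoints of the subwords, and their contents. We may therefore take
$$N_n=n\exp\big(2\eta(\delta)n+C\delta nb_n\big)$$
in Lemma 1. The upper limit in the statement is then at most $2\eta(\delta)+C\delta$. Since $C$ was fixed before $\delta$, this can be made smaller than $\varepsilon$. ∎

*Proof of Theorem 1.* Assume (a). Lemma 2 with $b_n=1$ gives, for each $\varepsilon>0$, an $m$ with
$$\limsup I_n/n\le h_m+\varepsilon\quad\text{a.s.}$$
Together with (1) and $h_m\le h$, this proves (b).

Assume (b), and take $G$ and $\mathcal D_l$ as in Lemma 2, with $b_n=1$. By Kac's formula, the return time $t$ has finite mean on $G$, and hence finite entropy. The return word lies in $\mathcal D_t$, so its entropy is at most $H(t)+C\,\mathbf Et$. This proves (c).

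To obtain (d) from (b), choose an integer $A\ge e^C$ and injections $\mathcal D_l\to\{1,\dots,A\}^l$. Replace the word in each gap by its image, and mark the first letter of the gap. The result $Y$ is a factor of $X$ on $2A$ symbols, so it is ergodic. The symbol $x_i$ can be read from $Y$ between the two marks surrounding $i$. The good sites have a positive density in both directions, so these marks are at distance $o(|i|)$ from $i$. This proves (d).

Assume (c). Let $q$ be the law of the return word, and let $t_j$ be the $j$th return time. Apply Birkhoff's theorem to the induced transformation. There is a constant $C$ such that, for almost every $x\in G$ and all large $j$, the first $j$ return words satisfy
$$q(w_1)\cdots q(w_j)\ge e^{-Ct_j}.$$
At most $ne^{Cn}$ words of length $n$ have a factorization with product at least $e^{-Cn}$. Lemma 1 with $m=1$ gives $I_{t_j}=O(t_j)$. Since $I_n$ is non-decreasing and $t_{j+1}/t_j\to1$, (a) follows.

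Assume (d), where $Y$ has $A$ symbols. For large $n$, the word $x_0^{n-1}$ is determined by $y_{-n}^{2n}$. It thus lies in a fixed set of at most $A^{3n+1}$ words, and (a) follows.

Finally, suppose that (a) fails, but that $0<\liminf I_n/a_n\le\limsup I_n/a_n<\infty$ on a set of positive measure. Then $a_n/n$ is unbounded, so
$$b_n=\max\Big(1,\ \max_{l\le n}a_l/l\Big)$$
tends to infinity. Lemma 2 applies, because $a_n\le nb_n$. As $I_n^{(m)}=O(n)$, it gives $I_n/(nb_n)\to0$ almost surely. But $a_n=nb_n$ for infinitely many $n$, which is a contradiction. ∎

*Proof of Theorem 2(i).* By (1), we may assume $h<\infty$. Let $g(s\mid x_{-\infty}^{-1})$ be a regular conditional distribution of $X_0$ given the past, and put $f(x)=-\log g(x_0\mid x_{-\infty}^{-1})$. Then
$$\int f\,d\mu=\lim_{m\to\infty}H\big(X_0^{(m)}\mid X_{-\infty}^{-1}\big)\le\lim_{m\to\infty}h_m=h.\tag{4}$$

Set $C=h+1$. For a remote past $y=x_{-\infty}^{-k}$, let $\mathcal W_n(y)$ be the set of $w\in S^n$ for which some word $uw$, with $u\in S^{k-1}$, follows $y$ with $g$-probability at least $e^{-Cn}$. Then $|\mathcal W_n(y)|\le e^{Cn}$. By (4) and Birkhoff's theorem, almost surely $x_0^{n-1}\in\mathcal W_n(x_{-\infty}^{-k})$ for all large $n$. Consider
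$$E_n=\big\{x_0^{n-1}\in\mathcal W_n(x_{-\infty}^{-k}),\ \ I_n(x)>(C+1)n\big\}.$$
If the remote past and the future are made independent, $E_n$ has probability at most $e^{Cn}e^{-(C+1)n}=e^{-n}$. So $\limsup E_n$ is null for the product law, and its $\mu$-measure is at most $\beta(k)<1$. Almost everywhere outside this event, $\limsup I_n/n\le C+1$. Theorem 1 now applies. ∎

This covers processes to which [3] and [5] do not apply. For example, concatenate independent blocks $(a\,0^{l-1})^l$, where $\mathbf El^2<\infty=\mathbf El^3$ and $a$ is uniform among $2^{l^2}$ symbols reserved for $l$. The stationary version is a function of an irreducible positive recurrent Markov chain of finite entropy, so $h<\infty$ and $\beta(k)<1$ for large $k$. After the word $0^k$, a given symbol reserved for $l>k$ has probability proportional to $l\,\mathbf P(l)2^{-l^2}$. Hence $H(X_0\mid X_{-k}^{-1})=\infty$ for every $k$.

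## 2. Extension to random fields

Let $(X_v)_{v\in\mathbb Z^d}$ be a stationary ergodic field with values in $S$, and let $(T^ux)_v=x_{u+v}$. Write $|v|$ for the maximum norm, $\prec$ for the lexicographic order, and
$$\Lambda_n=\{0,\dots,n-1\}^d,\qquad B_n=\{v:|v|\le n\}.$$
For a finite set $\Lambda$, let $I(\Lambda)$ be minus the logarithm of the probability of the pattern of $x$ on $\Lambda$. Put $I_n=I(\Lambda_n)$. As before, $h=\lim h_m$, and the SMB property means that $I_n/n^d\to h$ almost surely.

We use three known facts.

- For finite alphabets, the SMB property holds (Ornstein and Weiss [11]). In particular $\liminf I_n/n^d\ge h$ almost surely.
- For finite alphabets, the entropy equals $H(X_0\mid X_v,\ v\prec0)$, and likewise for the reversed order.
- If $Q\subset\mathbb R^d$ is a fixed box with non-empty interior, the averages of an integrable function over $nQ\cap\mathbb Z^d$ converge almost surely to its integral. This follows by inclusion–exclusion from the ergodic theorem for boxes with a corner at the origin (see [10]).

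Covering $[-1,1]^d$ by small boxes, we see from the last fact that, whenever $\mu(G)>0$,
$$\max_{v\in B_n}\operatorname{dist}\big(v,\{u:T^ux\in G\}\big)=o(n)\quad\text{a.s.}\tag{5}$$

Let $\beta_n$ be the total variation distance between the joint law of the restrictions of $X$ to $B_n$ and to $\mathbb Z^d\setminus B_{2n}$, and the product of their laws.

**Theorem 4.** *For a stationary ergodic field on $\mathbb Z^d$ with a countable alphabet, the following are equivalent.*

*(a) $\limsup I_n/n^d<\infty$ on a set of positive measure.*

*(b) $h<\infty$ and $I_n/n^d\to h$ almost surely.*

*(c) $X$ is a finitary factor of an ergodic finite alphabet field, with coding radius at $v$ almost surely $o(|v|)$.*

*If these conditions fail, the last assertion of Theorem 1 holds. Moreover, the field has the SMB property whenever $\sum_j\beta_{2^j}<\infty$.*

When the law $p$ of $X_0$ has finite entropy, the pattern on $\Lambda_n$ eventually satisfies $\prod_v p(x_v)\ge e^{-(H(p)+1)n^d}$. Lemma 1, whose proof is the same for patterns, then gives (a). So Theorem 4 contains, for cubes in $\mathbb Z^d$, the extension asked for at the end of [16]. No novelty is claimed for that special case.

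The gaps used in Lemma 2 have no direct counterpart here. We replace them by a covering of Whitney type.

**Lemma 3.** *Lemma 2 holds for fields, with $n^db_n$ in place of $nb_n$.*

*Proof.* We first pass to centred cubes. Choose $C_0$ such that $G_0=\{I_n\le C_0n^db_n\text{ for all }n\}$ has positive measure. Almost surely, for all large $l$, some $u\in[-2l,-l]^d$ has $T^ux\in G_0$. Since $B_l\subset u+\Lambda_{4l}$, we get $I(B_l)\le C_0(4l)^db_{4l}$. Hence, for some $C$, the set
$$G=\{x:I(B_l)\le Cl^db_{4l}\text{ for all }l\ge1\}$$
has positive measure. Let $\mathcal D_l$ be the set of patterns on $B_l$ of probability at least $\exp(-Cl^db_{4l})$. Call $u$ good if $T^ux\in G$, and let $D(v)$ be the distance from $v$ to the nearest good site.

Given $0<\delta<\frac12$, choose $K$ with $5^d\mu\{D(0)>K/2\}<\delta$. Let $m$ exceed every symbol occurring in $\mathcal D_K$. Then $x_v\ge m$ implies $D(v)>K$.

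Among the sites $v\in\Lambda_n$ with $D(v)>K$, select a site $v_1$ with the largest value $l_1$ of $D$. Discard the sites in $v_1+B_{l_1}$, and repeat until none remain. The resulting cubes $v_i+B_{l_i}$ cover every symbol $\ge m$ in $\Lambda_n$. By (5), for large $n$ we have $8l_i\le n$ for all $i$.

For $i\ne j$ we have $|v_i-v_j|>\max(l_i,l_j)$. So the cubes $v_i+B_{\lfloor l_i/2\rfloor}$ are disjoint subsets of $B_{2n}$. The $i$th has at least $l_i^d$ sites, and $D>K/2$ on all of them. The ergodic theorem gives, for large $n$,
$$\sum_i l_i^d\le\big|\{v\in B_{2n}:D(v)>K/2\}\big|\le\delta n^d.$$

The cube $v_i+B_{l_i}$ lies in $u+B_{2l_i}$ for a good site $u$ at distance $l_i$ from $v_i$. Its pattern therefore belongs to a set depending only on $l_i$, of size at most
$$(2l_i+1)^d\,|\mathcal D_{2l_i}|\le\exp(C'l_i^db_n),$$
where $C'$ depends only on $C$ and $d$.

Given its truncation, the pattern on $\Lambda_n$ is determined by the centres, radii and contents of these cubes. There are at most $e^{\eta(\delta)n^d}$ choices for the set of centres. The radii are positive integers with sum at most $\delta n^d$, giving at most $2^{\delta n^d}$ choices. The contents give at most $\exp(C'\delta n^db_n)$ choices. By Lemma 1,
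$$\limsup_{n\to\infty}\frac{I_n-I_n^{(m)}}{n^db_n}\le\eta(\delta)+\delta\log2+C'\delta,$$
which is less than $\varepsilon$ for small $\delta$. ∎

*Proof of Theorem 4.* The implications (a)⇒(b) and (c)⇒(a), and the assertion about normalizations, follow as in Section 1, using Lemma 3 and replacing lengths by volumes.

Assume (b), and take $G$ and $D$ as in Lemma 3, with $b_n=1$. Put $Q_v=v+B_{\lfloor D(v)/2\rfloor}$. Order the sites by increasing $D(v)$, breaking ties with independent uniform random variables. Accept $v$ if $Q_v$ meets the cube of no earlier accepted site.

This rule is almost surely well defined. Indeed, consider a chain of $j$ successively earlier sites, with consecutive cubes meeting, that starts at a given site with $D=l$. There are at most $(2l+1)^{dj}$ possible chains. Each requires at least $j/(l+1)$ of the uniform variables to be in decreasing order, and the probability of this decays faster than exponentially in $j$.

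For every $v$ there is an accepted $u$ with $D(u)\le D(v)$ and $|v-u|\le(D(u)+D(v))/2$. Since $D(v)\le D(u)+|v-u|$, it follows that $|v-u|\le2D(u)$. As in Lemma 3, for a given size of $Q_u$ there are at most $A^{|Q_u|}$ possibilities for $D(u)$ and the pattern on $u+B_{2D(u)}$, where $A$ is a constant integer.

Write these data on each accepted cube $Q_u$ using $A$ symbols. At each of its sites, also record which faces of the cube contain that site, and leave all other sites blank. The resulting finite alphabet field is ergodic, being a factor of the product of $X$ with an i.i.d. field. It determines $x_v$ within radius $3D(v)$, which is $o(|v|)$ by (5). This proves (c).

For the last statement, we may assume $h<\infty$. Let $f$ be minus the logarithm of a regular conditional probability of $x_0$ given $(x_v)_{v\prec0}$. As in (4), $\int f\,d\mu\le h$. For a fixed configuration $y$ outside $B_{2n}$, the numbers
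$$\exp\Big(-\sum_{v\in B_{2n}}f(T^vx)\Big)$$
form a probability vector indexed by the patterns on $B_{2n}$. This is seen by summing out the sites in decreasing lexicographic order.

Put $C=4^d(h+1)$. Let $\mathcal W_n(y)$ consist of the restrictions to $B_n$ of the patterns with weight at least $e^{-Cn^d}$. It has at most $e^{Cn^d}$ elements, and by the ergodic theorem it almost surely contains the true pattern for all large $n$. The event that it does so while $I(B_n)>(C+1)n^d$ has probability at most $e^{-n^d}$ under the product law. Its $\mu$-measure is thus at most $e^{-n^d}+\beta_n$, which is summable over $n=2^j$. The Borel–Cantelli lemma and monotonicity in $n$ give (a). ∎

## 3. Application to prefix lengths

For $v\in\Lambda_n$, let $L_v^n(x)$ be the least $k\geq1$ such that $T^vx$ differs on $\Lambda_k$ from every $T^ux$ with $u\in\Lambda_n\setminus\{v\}$. The Doeblin condition now reads
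$$\mathbf P\{X_0=s\mid X_v,\ v\prec0,\ |v|\ge r\}\le\alpha<1\quad\text{a.s., for all }s.\tag{6}$$
For $d=1$ this is (2). It is implied by the condition used for fields in [16].

We define the modified estimator as follows. For $1\le m\le\infty$, let $M_{m,n}$ be the lower median of the numbers $\min(n,L_v^n(x^{(m)}))$, $v\in\Lambda_n$, where $x^{(\infty)}=x$. Put
$$e_{m,n}=\frac{d\log n}{M_{m,n}^d}.$$
This is non-decreasing in $m$ and depends only on the pattern on $\Lambda_{2n}$. Say that a level $m\le n$ is *active* at time $n$ if
$$\lceil m\,e_{m,n}\rceil<\lceil m\,e_{m,n'}\rceil\quad\text{for all }n'\text{ with }m\le n'<n.$$
The level $m=n$ is always active. Let $m_n$ be the least active level, and set $\hat h_n=e_{m_n,n}$.

Parts (ii) and (iii) of Theorem 2 are the case $d=1$ of the next result.

**Theorem 5.** *Let $X$ be a stationary ergodic field on $\mathbb Z^d$ with a countable alphabet. Then $\liminf\hat h_n=h$ almost surely. If $X$ has the SMB property, then $\hat h_n\to h$ almost surely. If it has the SMB property and also satisfies (6), then*
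$$\lim_{n\to\infty}\frac{\sum_{v\in\Lambda_n}L_v^n}{n^d(\log n)^{1/d}}=\Big(\frac dh\Big)^{1/d}\quad\text{a.s.}\tag{7}$$

As in [16], we treat short prefixes, long prefixes and the longest prefix separately. Lemma 4 is Quas's argument, and Lemma 6 adapts that of [9]. The recurrence bound behind Lemma 5 is due to Ornstein and Weiss [13], [14]. We prove it by conditioning on the past, in the manner of [7].

Write $k_n(c)=\lfloor(d\log n/c)^{1/d}\rfloor$, and let $R_k(u)$ be the event that $x$ and $T^ux$ agree on $\Lambda_k$.

**Lemma 4.** *If the SMB property holds and $h<c<\infty$, then almost surely only $o(n^d)$ sites $v\in\Lambda_n$ have $L_v^n\le k_n(c)$.*

*Proof.* Take $h<c'<c$ and $k=k_n(c)$. The sites in question carry distinct patterns on $\Lambda_k$. At most $e^{c'k^d}=o(n^d)$ of them can therefore have $I_k(T^vx)\le c'k^d$. For any fixed $K$ and large $n$, each of the others has $T^vx$ in the set
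$$\{I_j>c'j^d\text{ for some }j\ge K\}.$$
The measure of this set tends to zero as $K\to\infty$, and the ergodic theorem finishes the proof. ∎

**Lemma 5.** *For any ergodic field and any $0<c<h$, almost surely only $o(n^d)$ sites $v\in\Lambda_n$ have $L_v^n>k_n(c)$.*

*Proof.* Truncation can only lengthen prefixes, and $h_m\uparrow h$. We may thus assume that the alphabet is finite. Take $c<c'<c''<h$. Let $f$ be as in the proof of Theorem 4, so that now $\int f\,d\mu=h$.

For $u\prec0$, the variable $\mathbf 1\{x_v=x_{v+u}\}e^{f(T^vx)}$ has conditional expectation at most one given the sites preceding $v$. The product of these variables over $v\in\Lambda_k$ therefore has expectation at most one. Hence
$$\mu\Big(R_k(u)\cap\Big\{\sum_{v\in\Lambda_k}f(T^vx)\ge c''k^d\Big\}\Big)\le e^{-c''k^d}.$$
The second event almost surely holds for all large $k$. The same argument with the reversed order handles $u\succ0$.

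There are at most $3^de^{c'k^d}$ vectors with $0<|u|\le e^{c'k^d/d}$. By the Borel–Cantelli lemma, there is an almost surely finite $K(x)$ such that $R_k(u)$ fails for all these $u$ when $k\ge K(x)$. For $k=k_n(c)$ and large $n$, we have $e^{c'k^d/d}\ge n$. Thus $L_v^n\le k$ whenever $K(T^vx)\le k$, and the ergodic theorem applies as before. ∎

**Lemma 6.** *Under (6), there is a $\gamma>0$ such that $\mu(R_k(u))\le e^{-\gamma k^d}$ for all large $k$ and all $u\ne0$. Consequently $\max_{v\in\Lambda_n}L_v^n=O((\log n)^{1/d})$ almost surely.*

*Proof.* By stationarity, we may assume $u\prec0$. Put $u'=u$ if $|u|\ge r$, and $u'=ru$ otherwise. On $R_k(u)$ we have $x_v=x_{v+u'}$ for all $v$ with $v+B_{r^2}\subset\Lambda_k$.

Select greedily a set $V$ of such sites with $|v-v'|\ge r$ and $|v-v'-u'|\ge r$ for all distinct $v,v'\in V$. Each site excludes at most $3(2r)^d$ others. So for large $k$, $|V|$ is at least a constant multiple of $k^d$, uniformly in $u$.

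Take the sites of $V$ in lexicographic order. By (6), each equality $x_v=x_{v+u'}$ has conditional probability at most $\alpha$ given the earlier ones. This proves the first claim. The second follows by summing over the at most $n^{2d}$ pairs of sites and using the Borel–Cantelli lemma. ∎

*Proof of Theorem 5.* Suppose first that the SMB property and (6) hold. Lemmas 4 and 6 force $h>0$. By Lemmas 4 and 5, the ratio $L_v^n/(\log n)^{1/d}$ is within any prescribed distance of $(d/h)^{1/d}$ at all but $o(n^d)$ sites. By Lemma 6, it is uniformly bounded at the remaining sites. This proves (7), including the case $h=\infty$.

For a general ergodic field, Lemmas 4 and 5 applied to the truncations give $e_{m,n}\to h_m$ for each finite $m$. Each level is active only finitely often, since its successive records are decreasing non-negative integers. Hence $m_n\to\infty$, and monotonicity in $m$ gives $\liminf\hat h_n\ge h$.

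Now fix $m$, and let $n\ge m$ be the last time at which it is active. Then $\lceil me_{m,n}\rceil\le\lceil me_{m,n'}\rceil$ for every $n'\ge m$. Letting $n'\to\infty$ and using $m_n\le m$, we get
$$\hat h_n\le e_{m,n}\le h_m+1/m\le h+1/m.$$
As $m$ is arbitrary, $\liminf\hat h_n=h$.

Finally, under the SMB property, Lemmas 4 and 5 also give $e_{\infty,n}\to h$. Since $\hat h_n\le e_{\infty,n}$, it follows that $\hat h_n\to h$. ∎

## 4. Limits of entropy estimation

We return to $d=1$ and prove Theorem 3. A process in $\mathcal M$ is mixing, hence ergodic. It also has $h>0$, because (4) and (2) give
$$rh\ge H(X_{1-r}^0\mid X_{-\infty}^{-r})\ge\log(1/\alpha).$$

**Lemma 7.** *Let $X\in\mathcal M$. If $I_k/k$ converges in probability to a constant $h^*\in(0,\infty)$, then the ratio in (3) converges to $h^*$ almost surely. If $I_k/k$ does not converge to $h$ in probability, then (3) fails almost surely.*

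*Proof.* Fix $a>0$ and put $N_k=\lceil e^{ak}\rceil$. We claim that each of the following holds almost surely as $k\to\infty$.

(A) For a given sequence of sets $\mathcal E_k\subset S^k$, the proportion of $0\le i<N_k$ with $x_i^{i+k-1}\in\mathcal E_k$ is $\mu(\mathcal E_k)+o(1)$.

(B) For $a'>a$, the proportion of $0\le i<N_k$ with both $I_k(T^ix)\ge a'k$ and $L_i^{N_k}>k$ tends to zero.

The proportion in (A) has variance $O(k/N_k)$, which is summable. For (B), consider the event that $I_k\ge a'k$ and $R_k(j)$ occurs. If $0<|j|\le2k$, its probability is at most $e^{-\gamma k}$ by Lemma 6. If $|j|>2k$, its probability is at most
$$\sum_{w\in S^k:\ \mu[w]\le e^{-a'k}}\mu[w]\big(\mu[w]+\rho(|j|-k)\big)\le e^{-a'k}+\rho(|j|-k).$$
The sum of these bounds over $0<|j|<N_k$ is exponentially small in $k$. This proves (B).

Suppose that $I_k/k\to h^*$ in probability. Given $n$, choose $k$ with $N_{k-1}<n\le N_k$. Then $k\sim(\log n)/a$ and $N_k=O(n)$.

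If $a<a'<h^*$, then (A), (B) and the inequality $L_i^n\le L_i^{N_k}$ show that all but $o(n)$ sites $i<n$ have $L_i^n\le k$. If $a>a'>h^*$, then (A) and the counting argument of Lemma 4 show that at most $e^{a'k}+o(n)=o(n)$ sites do. Let $a$ approach $h^*$ from each side and use Lemma 6. This gives $\sum_{i<n}L_i^n\sim n\log n/h^*$.

Now suppose that $I_k/k$ does not converge to $h$ in probability. By (1), there are $a'>a>h$ and $\delta>0$ with $\mu\{I_k\ge a'k\}\ge\delta$ for infinitely many $k$. For these $k$ and $n=N_k$, (A) and (B) show that a proportion at least $\delta-o(1)$ of the sites have $L_i^n\le(\log n)/a$. Applying Lemmas 5 and 6 to the other sites, we obtain
$$\liminf_{n\to\infty}\frac{\sum_{i<n}L_i^n}{n\log n}\le\frac\delta a+\frac{1-\delta}h<\frac1h.\qquad∎$$

This proves Theorem 3(i). For the other parts, we need a hidden process which mixes quickly, has finite entropy, and holds infinitely many independent coordinates.

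Let $\Gamma=SL_3(\mathbb Z)$. It is generated by the six elementary matrices $E_{ab}$, which have ones on the diagonal and at position $(a,b)$, $a\ne b$, and zeros elsewhere. Let
$$\Omega=\prod_{q\text{ prime}}SL_3(\mathbb Z_q),$$
with Haar measure, where $\mathbb Z_q$ denotes the $q$-adic integers. We use two standard facts. First, $\Gamma$ maps onto every $SL_3(\mathbb Z/N\mathbb Z)$, so it is dense in $\Omega$. Second, $\Gamma$ has Kazhdan's property (T) (see [4]). Thus there is an $\varepsilon_0>0$ such that, in any unitary representation without non-zero invariant vectors, every unit vector is moved at least $\varepsilon_0$ by some $E_{ab}$.

Let $Z_i=s_iZ_{i-1}$ be the stationary random walk on $\Omega$ whose steps $s_i$ are uniform on the seven matrices $E_{12}$ and $E_{12}E_{ab}$.

**Lemma 8.** *The walk $Z$ has entropy $\log7$, and no non-empty product of its steps is the identity. There is a $\kappa<1$ with the following property. If $(U_i)$ is i.i.d. and independent of $Z$, then every process $X_i=F(s_i,Z_i,U_i)$ has $\rho(k)\le\kappa^{k-1}$.*

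*Proof.* The partitions given by $(s_0,\,Z_0\bmod N!)$ increase with $N$ and together generate. Each has $n$-block entropy $n\log7+O(1)$, so the entropy is $\log 7$. Every non-empty product of steps has a positive entry at position $(1,2)$.

By density, the space $L^2_0(\Omega)$ of functions with mean zero has no non-zero $\Gamma$-invariant vector. Let $P$ be the transition operator, and let $\varphi\in L^2_0(\Omega)$ be a unit vector. Then $P\varphi$ is the average of $\psi(z)=\varphi(E_{12}z)$ and its six translates $\psi(E_{ab}z)$. One of the translates is at distance at least $\varepsilon_0$ from $\psi$. The parallelogram law gives
$$\|P\varphi\|\le\kappa:=\frac{5+\sqrt{4-\varepsilon_0^2}}7<1.$$
The conditional expectation of a centred function of $(X_i)_{i\ge0}$, given $(Z_i,U_i)_{i\le-1}$, is a centred function of $Z_{-1}$. Conditioning further on $(Z_i,U_i)_{i\le-k}$ applies $P^{k-1}$ to it. This proves the bound on $\rho(k)$. ∎

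*Proof of Theorem 3(ii).* Let $(J_i)$ be i.i.d. and independent of $Z$, with
$$p_j=\mathbf P\{J_0=j\}=\frac1{j(j-1)},\qquad j\ge2.$$
Choose distinct primes $q_j$ such that
$$t_j:=\log|SL_3(\mathbb Z/q_j\mathbb Z)|\sim\frac c{\log2}\cdot\frac j{\log j}.$$
This is possible because $t_j\sim8\log q_j$, and the logarithm of the $N$th prime is asymptotic to $\log N$. Define
$$X_i=\big(s_i,\ J_i,\ Z_i\bmod q_{J_i}\big).$$
The alphabet is countable, and (2) holds with $r=1$ and $\alpha=\frac12$. The process determines $(s,J)$ and is a factor of $(Z,J)$. So $h=\log7+H(J_0)<\infty$, and $X\in\mathcal M$ by Lemma 8.

Given $s_0^{n-1}$ and $J_0^{n-1}$, the word $X_0^{n-1}$ reveals exactly the residues $Z_{-1}\bmod q_j$ for those $j$ which occur in $J_0^{n-1}$. These residues are independent and uniform. Therefore
$$I_n=\sum_{i=0}^{n-1}(\log7-\log p_{J_i})+W_n,\qquad W_n=\sum_{j\in\{J_0,\dots,J_{n-1}\}}t_j.$$
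The first sum is almost surely $nh+o(n)$.

Let $W_n'$ be the part of $W_n$ with $j\le y:=\lfloor n\sqrt{\log n}\rfloor$. Then $\mathbf P\{W_n\ne W_n'\}\le n/y\to0$. The index $j$ occurs with probability $1-(1-p_j)^n\le\min(1,np_j)$. Hence the indices $j\le\sqrt n\log n$ contribute $O(n\log\log n/\log n)$ to $\mathbf EW_n'$. For larger $j$, the probability is uniformly asymptotic to $n/j^2$. It follows that
$$\frac{\mathbf EW_n'}n=o(1)+\frac{c+o(1)}{\log2}\sum_{\sqrt n\log n<j\le y}\frac1{j\log j}\longrightarrow c.$$
Occurrences of different indices are negatively correlated, so
$$\operatorname{Var}W_n'\le\sum_{j\le y}t_j^2\,np_j=O\big(n^2(\log n)^{-3/2}\big).$$
Thus $I_n/n\to h+c$ in probability, and Lemma 7 gives the assertion about (3).

The variance bound also gives $W_n'/n\to c$ almost surely along $n=\lfloor(1+\varepsilon)^l\rfloor$, for each $\varepsilon>0$. Since $W_n$ is non-decreasing and $W_n\ge W_n'$, we get $\liminf W_n/n\ge c$ almost surely. Convergence in probability gives the reverse inequality. ∎

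For the last part we use random labellings, as in Abért and Weiss [2], and a diagonal argument of the kind used in [12].

**Lemma 9.** *Let $q$ be a prime, let $E\subset\Gamma$ be finite and non-empty, and let $\nu$ be a probability vector on a finite set. There is a measurable function $F$ on $SL_3(\mathbb Z_q)$, with law $\nu$ under Haar measure, such that the law of $(F(\sigma z))_{\sigma\in E}$ is as close as desired to $\nu^{\otimes E}$.*

*Proof.* For large $l$, the elements of $E$ are distinct in $\Gamma_l=SL_3(\mathbb Z/q^l\mathbb Z)$. Label the elements of $\Gamma_l$ independently with law $\nu$. For each pattern on $E$, the proportion of $z\in\Gamma_l$ displaying it has the desired mean and has variance at most $|E|^2/|\Gamma_l|$. So some labelling has all these proportions as accurate as we wish.

Lift this labelling to $SL_3(\mathbb Z_q)$. Haar measure is non-atomic, so the law of $F$ can then be made exactly $\nu$ by a change on a set of arbitrarily small measure. ∎

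*Proof of Theorem 3(iii).* Since $H(p)=\infty$, we can divide $S$ into consecutive finite blocks $S_1,S_2,\dots$ such that
$$p\Big(\bigcup_{i>j}S_i\Big)\le2^{-j},\qquad-\sum_{s\in S_j}p(s)\log p(s)\ge j.$$
Let $(J_i)$ be i.i.d. and independent of $Z$, with $\mathbf P\{J_0=j\}=p(S_j)$. Then $h_0=\log7+H(J_0)$ is finite.

Consider sequences $F=(F_j)$, where $F_j:\Omega\to S_j$ depends only on the coordinate of the $j$th prime and has law $p(\cdot\mid S_j)$. Put
$$X_i^F=F_{J_i}(Z_i).$$
Let $X^{F,j}$ be the process obtained by using a fresh independent symbol with law $p(\cdot\mid S_j)$ whenever $J_i=j$.

All these processes have marginal $p$ and finite entropy. They satisfy (2) with $r=1$ and $\alpha=\max_jp(S_j)<1$, so they lie in $\mathcal M$ by Lemma 8. We have $h(X^F)\le h_0$. On the other hand, $h(X^{F,j})\ge j$, because merging all symbols outside $S_j$ gives an i.i.d. factor of entropy at least $j$.

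For fixed $j$ and $n$, we can change $F_j$ alone so that the laws of the first $n$ symbols of $X^F$ and $X^{F,j}$ are within $0.1$ in total variation. To see this, condition on $s_1^{n-1}$, on $J$, and on the other coordinates of $Z_0$. The remaining coordinate is still Haar distributed. Also $Z_i=\sigma_iZ_0$ for $0\le i<n$, where the $\sigma_i$ are distinct by Lemma 8 and lie in a fixed finite subset of $\Gamma$. Lemma 9 then supplies $F_j$.

Suppose that estimators $\theta_n$ are consistent in probability for all these processes. Start with any $F$ and with $j_0=n_0=1$. At stage $l\ge1$:

1. Choose $j_l>\max(j_{l-1},h_0+2)$ with $n_{l-1}\mathbf P\{J_0\ge j_l\}\le0.1$.
2. Choose $n_l>n_{l-1}$ such that $\theta_{n_l}>h_0+1$ with probability at least $0.9$ for $X^{F,j_l}$.
3. Change $F_{j_l}$ as above, with $n=n_l$.

Each $F_j$ is changed at most once, so there is a final sequence $F$. The changes after stage $l$ affect the first $n_l$ symbols with probability at most $0.1$. For the final process, therefore,
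$$\mathbf P\{\theta_{n_l}>h_0+1\}\ge0.7\quad\text{for every }l.$$
Its entropy is at most $h_0$, which contradicts consistency. ∎

## 5. Open problems

Theorem 1 characterizes the SMB property for all ergodic processes, but we have an exact criterion for (3) only within $\mathcal M$. Is there a useful criterion for all ergodic processes satisfying (2)?

The dichotomy depends on having information at all scales. In the example of Theorem 3(ii), $I_n/n$ converges almost surely to $h+c$ along a sufficiently sparse subsequence. For which amenable groups and Følner sequences does the dichotomy survive?

The proof of Theorem 1(d) gives an isomorphism with a finite alphabet process, but controls the coding radius in only one direction. For aperiodic processes, can both directions be made finitary with sublinear radius, using $\lfloor e^h\rfloor+1$ symbols?

Finally, can the summability condition in Theorem 4 be weakened to $\beta_n\to0$?
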